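Claude

*Autonomous unpublished manuscript*

MSC Classification: 58D15, 53E10, 65M12. Keywords: Embedding Spaces, Discretized Gradient Flow, Mean Curvature Flow

# Flexibility and Rigidity of Discretized Gradient Flow in the Space of Embeddings

**Abstract.** Gold and Rosenberg proposed fitting a manifold $M$ to data by straight gradient steps in the space of smooth embeddings $M\to\mathbb R^N$, each short enough to preserve embeddedness. We ask where such steps can lead. For the volume, or any weighted volume, they can lead anywhere in the isotopy class. From a generic initial embedding, by choosing only the step sizes, and with their sum as small as we like, we can make the iterates follow any isotopy in $C^{1,\alpha}$, $\alpha<1/3$, and finish $C^\infty$-close to its endpoint. The exponent is sharp: iterates that stay bounded in $C^{1,\alpha}$ for some $\alpha>1/3$ converge to the gradient flow as the step sizes tend to zero. The results hold in every dimension and codimension.

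## 1. Introduction

One approach to manifold learning is to minimize a penalty function on the space $\mathcal E=\mathrm{Emb}(M,\mathbb R^N)$ of smooth embeddings. Throughout, $M$ is closed and connected of dimension $k$, with $1\le k<N$. A basic diffeomorphism invariant penalty is the weighted volume, whose negative $L^2$ gradient is a normal field $V$:
$$P(\phi)=\int_M\rho(\phi)\,\mathrm{dvol}_\phi,\qquad V=-\nabla P=\rho H-(\nabla\rho)^\perp .$$
Here $H$ is the mean curvature vector, and $\rho>0$ is a smooth function on $\mathbb R^N$, for example one that is small near the data. We assume that $\rho$, $1/\rho$ and all derivatives of $\rho$ are bounded. For $\rho=1$, the gradient flow is mean curvature flow.

Gold and Rosenberg [10] replace the gradient flow by the iteration
$$\phi_{j+1}=\phi_j+t_jV_{\phi_j},\qquad t_j>0,\tag{1.1}$$
with no reduction to finite dimensions. They bound the length of a single step so that it stays in $\mathcal E$. This suggests a question about the whole iteration. *If every step is short in this sense, and the step sizes are very small, where can the iterates go?*

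In finite dimensions they would stay near a gradient flow line, and would hardly move if $\sum t_j$ were small. In $\mathcal E$ the answer depends on regularity, with a threshold at $C^{1,1/3}$.

- **Flexibility (Theorem 5.7).** For $\phi_0$ in a residual subset of $\mathcal E$, the step sizes alone can steer (1.1) along any isotopy, with $\sum t_j$ arbitrarily small. Up to reparametrization, the iterates follow the isotopy in $C^{1,\alpha}$ for any given $\alpha<1/3$, and end $C^\infty$-close to its endpoint. One summable sequence of step sizes even gives an orbit that is dense in the isotopy class (Corollary 5.8).
- **Rigidity (Theorem 5.9).** Suppose the iterates are bounded in $C^{1,\alpha}$, $1/3<\alpha\le1/2$, and all $t_j\le h$. Then for a definite time they stay within $O(h^{(3\alpha-1)/2})$ of the gradient flow. The flexibility statement fails for every $\alpha\ge1/3$.

For example, gradient descent for length can take a generic small, nearly round plane curve to an approximation of any simple closed curve, however long.

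In §2 we discuss earlier work, and in §3 we outline the proofs. §4 studies the set of submanifolds that can be reached from an open set of initial conditions. §5 contains the estimates and the main theorems, and §6 discusses their limits. Appendix A proves the parabolic estimates used in §5.

We measure steps by the *reach* of a submanifold $\Sigma$, the largest radius within which nearest points on $\Sigma$ are unique.

**Definition 1.1.** Let $0<\theta\le1$. A step of size $t$ from $\Sigma$ is *$\theta$-safe* if $t\max|V|<\theta\cdot\mathrm{reach}(\Sigma)$. It is *safe* if it is $1$-safe. A *run* is a finite sequence of safe steps, and its *duration* is $\sum t_j$.

**Proposition 1.2** [8, §4]. *The endpoint map $(x,v)\mapsto x+v$ embeds the set of normal vectors shorter than the reach. Moreover,*
$$\mathrm{reach}(\Sigma)^{-1}=\sup_{x\ne y\in\Sigma}2\,\mathrm{dist}(y-x,T_x\Sigma)/|y-x|^2 .$$

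Thus a safe step is a straight segment in $\mathcal E$, and safety is an open condition in $C^2$.

## 2. Related work

Weighted volumes are standard penalties in segmentation and surface reconstruction [2, 24]. The closest work to ours is [10], which sets up (1.1) on $\mathcal E$ and estimates one step. We know of no earlier description of the possible limits of this iteration.

Explicit steps for a parabolic equation amplify high frequencies [5]. Xu and Li [23] show that the accompanying loss of derivatives can make the explicit scheme fail for Wasserstein gradient flows. Linear differential operators on spaces of smooth functions can have dense orbits [9], and our last step is the Baire category argument familiar from that subject. Linear amplification does not explain Theorem 5.7, however, since a linear run of small duration barely changes the low frequencies.

In finite dimensions, oscillations of gradient descent near the edge of stability produce a slow drift through higher order terms of the loss. See [3, 6], and [12, 18] for recent work. Our drift has a similar origin, but it survives as the step sizes tend to zero and can be given any direction.

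The use of fast oscillations with a prescribed nonlinear average comes from Nash [19] and from De Lellis and Székelyhidi [7]. Control through the interaction of modes appears in [1]. In those works one adds oscillations or forces at will, whereas ours must come from the initial condition. Our two theorems have the form of the two halves of Onsager's conjecture [4, 14]. As there, the exponent $1/3$ comes from a cubic term, but we use no results on fluids.

Shadowing for stable discretizations of parabolic equations is studied in [16]. Our shadowing result concerns an unstable scheme without a spectral gap. Its proof uses high order approximate solutions, as in Strang [21], and a sign condition modeled on that of Nirenberg and Treves [20].

## 3. Proof Outline

### 3.1. General Overview

In §4 we consider the closure of the set of endpoints of runs that start in a given open set. A step read backwards is an elliptic equation. As a result, this closure contains $C^{1,\alpha}$-open sets, so sufficiently fine wrinkles are available for free. It is also invariant under the true gradient flow, which we can therefore use to erase wrinkles.

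In §5.2 we amplify a wrinkle, take one further step, and erase it. The cubic term of that step leaves behind a prescribed displacement at a coarser scale. This displacement serves as the next wrinkle, and repeating the process moves the submanifold along any isotopy.

In §5.3 we show that the lasting error of a step is never larger than a cubic term.

### 3.2. Note on the Critical Exponent

This paragraph is only motivation. A wrinkle of wavelength $r$ and slope $\sigma$ responds to steps of size $r^2$, and one such step shifts its mean height by about $\sigma^3r$. The resulting speed is $\sigma^3/r$. If $\sigma=r^\alpha$, this speed is large for $\alpha<1/3$ and negligible for $\alpha>1/3$.

## 4. Endpoints of Runs

Let $\mathcal B$ be the set of images $\phi(M)$, $\phi\in\mathcal E$, with the quotient $C^m$, $C^{1,\alpha}$ and $C^\infty$ topologies. Unqualified topological terms refer to $C^\infty$. We write $F_t\Sigma$ for the result of a step and $\Phi_\tau\Sigma$ for the gradient flow. The *graph* of a normal field $u$ is $\Sigma_u=\{x+u(x)\}$. The second fundamental form is $A$, the shape operator of $u$ is $A_u$, and $\nabla,\Delta$ act on normal fields through the normal connection. The $e_i$ are an orthonormal tangent frame, and repeated indices are summed.

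Let $\Sigma'=F_t\Sigma$ be a safe step. The tangent plane of $\Sigma'$ at $x+tV(x)$ is $\{(1-tA_V)Y+t\nabla_YV\}$, which is transverse to the normal space $\nu_x\Sigma$. Let $\Pi$ be the projection onto $\nu_x\Sigma$ along this plane.

Take $\Sigma''$ $C^1$-near $\Sigma'$, and a point and $k$-plane $(y,E)$ near $(x,T_x\Sigma)$. There is a unique $\Xi_{\Sigma''}(y,E)\in E^\perp$ near $tV(x)$ with $y+\Xi\in\Sigma''$, and $\Xi_{\Sigma''}$ is as regular as $\Sigma''$. The condition $F_t\Sigma_u=\Sigma''$ becomes
$$tV_{\Sigma_u}(y)=\Xi_{\Sigma''}(y,T_y\Sigma_u),\qquad y\in\Sigma_u.\tag{4.1}$$
Projected to $\nu\Sigma$, this is a quasilinear elliptic system for $u$ with scalar principal part. By Schauder theory, $C^{m,\gamma}$ bounds on $\Xi$ give $C^{m+2,\gamma}$ bounds on solutions that are small in $W^{2,q}$, $q>k$.

The variation of $V$ under $u$ is $Ju-\langle V,\nabla_iu\rangle e_i$, where $J$ is $\rho\Delta$ plus a first order operator on $\nu\Sigma$. So if $\Sigma''$ varies by a vector field $v$, the linearization of (4.1) is $L_tu-\Pi v$, where
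$$L_tu=u+tJu+t^2\langle V,\nabla_iu\rangle\,\nabla_{(1-tA_V)^{-1}e_i}V.\tag{4.2}$$
Call the step *regular* if $L_t:H^2\to L^2$ is invertible.

**Lemma 4.1.** *(i) For fixed $\Sigma$, the safe step sizes that are not regular form a discrete subset of $(0,t_0)$, where $t_0=\mathrm{reach}(\Sigma)/\max|V|$.*

*(ii) For a regular step and $m\ge1$, the image under $F_t$ of any $C^{m+1}$-neighborhood of $\Sigma$ contains a $C^m$-neighborhood of $F_t\Sigma$.*

*Proof.* For complex $t$ with $0<|t|<t_0$, the $L_t$ form a holomorphic family of Fredholm operators of index zero. By Gårding's inequality, $L_t$ is injective for small $t<0$. The analytic Fredholm theorem gives (i).

For (ii), regard (4.1) as an equation $W^{2,q}\to L^q$ with $q>k$. It is $C^1$ in $u$, and it and its derivative depend continuously on $\Sigma''\in C^1$. The implicit function theorem gives solutions $u\to0$ as $\Sigma''\to\Sigma'$ in $C^1$. They are smooth because $\Sigma''$ is. If $\Sigma''\to\Sigma'$ in $C^m$, they are bounded in $C^{m+1,\gamma}$, and so tend to zero in $C^{m+1}$. ∎

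Next we show that every flow line is close to a run, provided the step sizes decrease.

**Proposition 4.2.** *Let $\Phi_\tau\Sigma$ be smooth and embedded for $0\le\tau\le T$. There is $K>0$ with the following property. Set*
$$\tau_0=0,\qquad t_j=he^{-2K\tau_j},\qquad\tau_{j+1}=\tau_j+t_j,$$
*and let $n$ be the last index with $\tau_n\le T$. For each $m$ and all small $h$, there is a run $\Sigma_0,\dots,\Sigma_n$ with these step sizes such that $\Sigma_j$ is within $O(h)$ of $\Phi_{\tau_j}\Sigma$ in $C^m$.*

*Proof.* Extend the flow slightly past $T$, and parametrize it by $\phi^0(\tau)$ with $\partial_\tau\phi^0=V$.

**Step I: An approximate run.** Fix an integer $q$. We seek $\phi(\tau,h)=\sum_{i\le q}h^i\phi^i(\tau)$ such that
$$\phi(\tau+t,h)-\phi(\tau,h)-tV_{\phi(\tau,h)}=O(h^q)\ \text{ in } C^\infty,\qquad t=he^{-2K\tau}.$$
Expanding in $h$ gives equations $\partial_\tau\phi^i=DV(\phi^i)+f^i$, with $f^i$ determined by earlier terms. Write $\phi^i=w+d\phi^0(X)$ with $w$ normal. Since $DV(d\phi^0X)=dV(X)$, the normal part is a linear parabolic equation for $w$, and the tangential part then determines $\partial_\tau X$. We solve with zero initial values and put $\phi_j=\phi(\tau_j,h)$.

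**Step II: The linearized equations.** Identify the normal bundles of the $\phi(\tau,h)$ isometrically with one bundle over $M$. Fix a metric connection on it and a measure on $M$. The operators in (4.2) for the $j$th step take the form
$$\Pi_j=1+t_jb_j,\qquad L_j=1-t_jQ_j+t_jB_j .$$
Here $b_j$ has order zero, $B_j$ has order one, and $Q_j$ is the self-adjoint operator with quadratic form $q_j(v)=\int\rho(\phi_j)|\nabla v|^2_{g_j}$, where $g_j$ is the induced metric. For small $h$, the coefficients of $b_j,B_j$ are bounded in $C^1$, and $q_{j+1}\le(1+C_0t_j)q_j$. These bounds come from the flow line itself, so they are independent of $K$.

Let $(\mathcal Le)_j=\Pi_je_{j+1}-L_je_j$ for $0\le j<n$. We impose no condition on $e_0$ or $e_n$. With $v_{-1}=v_n=0$, the adjoint is
$$(\mathcal L^*v)_j=v_{j-1}-v_j+t_jQ_jv_j+t_{j-1}b_{j-1}^*v_{j-1}-t_jB_j^*v_j,\qquad0\le j\le n.$$
Pair this with $s_j=v_j+v_{j-1}$ in $L^2$. The first three terms give exactly
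$$\|v_{j-1}\|^2-\|v_j\|^2+\tfrac12t_j\big(q_j(s_j)+q_j(v_j)-q_j(v_{j-1})\big).$$
The last two are bounded in absolute value by $\frac12t_jq_j(s_j)+C_1t_j(\|v_j\|^2+\|v_{j-1}\|^2)$.

Now multiply by $\omega_j=e^{K\tau_j}$ and sum over $j$. We have $\omega_{j+1}-\omega_j\ge K\omega_jt_j$. For $K\ge C_0$ we also have $\omega_{j+1}t_{j+1}q_{j+1}\le\omega_jt_jq_j$, because the step sizes decay. Therefore
$$\sum_j\omega_j\langle(\mathcal L^*v)_j,s_j\rangle\ge(K-2C_1)\sum_j\omega_jt_j\|v_j\|^2 .$$
Fix $K\ge\max(C_0,2C_1+1)$. Then $\|v\|\le Ch^{-1}\|\mathcal L^*v\|$ in $\ell^2(L^2)$. By duality, $\mathcal L$ has a right inverse on $\ell^2(L^2)$ of norm at most $Ch^{-1}$.

If $\mathcal Le=f$, ellipticity gives
$$\|e_j\|_{H^{i+2}}\le Ch^{-1}\big(\|e_j\|_{H^i}+\|e_{j+1}\|_{H^i}+\|f_j\|_{H^i}\big).$$
Fix an even integer $s>m+k+2$. Solve with $n+s$ in place of $n$, extending $f$ by zero. Then iterate the last estimate and discard the extra terms. This gives a right inverse $\mathcal Q:\ell^\infty(H^s)\to\ell^\infty(H^{s+2})$ of norm at most $Ch^{-\mu}$, where $\mu$ depends only on $s$.

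**Step III: An exact run.** For $\psi$ near $\phi$, the right side of (4.1) is $\psi\circ\zeta-\phi$, where the diffeomorphism $\zeta$ solves $d\phi^{T}(\psi\circ\zeta-\phi)=0$. Composition of an $H^{s+2}$ map with an $H^s$ diffeomorphism is a $C^2$ operation into $H^s$ [13].

Hence the equations (4.1) for the embeddings $\phi_j+e_j$ form a map $\mathcal F:\ell^\infty(H^{s+2})\to\ell^\infty(H^s)$ whose second derivative is uniformly bounded near $0$. It satisfies $\mathcal F(0)=O(h^q)$ and $D\mathcal F(0)=-\mathcal L+O(h^q)$. Take $q=2\mu+1$. Then $f\mapsto f+\mathcal F(\mathcal Qf)$ is a contraction of a ball of radius $Ch^q$, so $\mathcal F$ has a zero $e=O(h)$.

This run has finite regularity, with $\Sigma_n\in C^{m+2,\gamma}$. Applying Schauder theory to (4.1) $n$ times gives $\Sigma_0\in C^{m+2+2n,\gamma}$. Each step is continuous from $C^{i+2}$ to $C^i$, so we may replace $\Sigma_0$ by a smooth approximation. The steps are safe for small $h$. ∎

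Now fix $\theta$, a $C^{1,\alpha}$-open set $\mathcal V\subset\mathcal B$, and a nonempty open set $U\subset\mathcal V$. Let $\mathcal R_T$ be the set of endpoints of $\theta$-safe runs in $\mathcal V$ that start in $U$ and have duration less than $T$. Let $\mathcal C_T$ be its closure in $\mathcal V$.

**Lemma 4.3.** *(i) The points having a $C^{1,\alpha}$-neighborhood contained in $\mathcal R_T$ are dense in $\mathcal C_T$.*

*(ii) Let $\Sigma\in\mathcal C_T$. A $\theta$-safe step of size $t$, or the gradient flow for time $t$, takes $\Sigma$ into $\mathcal C_{T+t}$, provided it stays in $\mathcal V$.*

*Proof.* Given a run, use Lemma 4.1(i) to perturb its step sizes in turn until all are regular. By Lemma 4.1(ii), the endpoints of nearby runs fill a $C^m$-neighborhood for some $m$. Appending $m-1$ very short regular steps lowers $m$ to $1$. This proves (i).

For a step, (ii) follows from continuity. For the flow, (i) and continuous dependence on initial data reduce us to $\Sigma$ in the interior of $\mathcal R_T$. There Proposition 4.2 applies. ∎

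## 5. Estimates for Runs

### 5.1. Notation and Definitions

1. For a tensor or normal field $f$, set $\|f\|_0=\sup|f|$ and $\|f\|_{j,r}=\sum_{i\le j}r^i\|\nabla^if\|_0$.

2. Given $m$, a submanifold $\Gamma$ is *$(b,R)$-bounded* if $b\ge1$, $\mathrm{reach}(\Gamma)\ge1/b$ and $\|A\|_{m+10,R}\le b$.

3. The graph of $u$ over $\Gamma$ has metric $g_{ij}=\langle(1-A_u)e_i,(1-A_u)e_j\rangle+\langle\nabla_iu,\nabla_ju\rangle$. Let $\Pi_u$ be the projection onto $\nu\Gamma$ along the tangent plane of the graph. Thus $\Pi_uY=-\nabla_{(1-A_u)^{-1}Y}u$ for $Y\in T\Gamma$. The gradient flow is $\partial_\tau u=\mathcal M(u)$, where $\mathcal M(u)=\Pi_uV$ equals
$$\rho(x+u)g^{ij}\Big[\nabla_{ij}u+A_{ij}-A(e_i,A_ue_j)-\Pi_u\big(\nabla_i(A_u)e_j+A_{\nabla_ju}e_i\big)\Big]-\Pi_u\nabla\rho(x+u).\tag{5.1}$$

4. A step of size $t$ sends the point $x+u$ to
$$x+u+t\mathcal M(u)-t\big((1-A_u)Y+\nabla_Yu\big),\qquad Y=g^{ij}\langle\mathcal M(u),\nabla_ju\rangle e_i .\tag{5.2}$$

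5. Set $\mathcal D=\rho\Delta$ and $S_\tau=e^{\tau\mathcal D}$. By the maximum principle, $S_\tau$ does not increase $\|\cdot\|_0$. If $\Gamma$ is $(b,R)$-bounded and $\tau\le R^2\le1$, interior estimates give
$$\|S_\tau f\|_{m,\sqrt\tau}\le C\|f\|_0.\tag{5.3}$$

6. The two cubic terms are
$$\mathcal N_1(u)=-\rho\langle\nabla_iu,\nabla_ju\rangle\nabla_{ij}u,\qquad\mathcal N_2(u)=\langle\mathcal Du,\nabla_iu\rangle\nabla_i\mathcal Du .$$

The following estimates are of a standard type. They are proved in the Appendix.

**Lemma 5.1.** *There is $\epsilon_0=\epsilon_0(k,N,\rho)>0$ with the following property. Let $\Gamma$ be $(b,R)$-bounded with $bR\le\epsilon_0$, and let $\|u_0\|_{1,R}\le\epsilon_0R$. Then the solution of $\partial_\tau u=\mathcal M(u)$, $u(0)=u_0$, exists for $\tau\le R^2$. For $2\le j\le m$ and $0<\alpha<1$:*

*(a) $\|u(\tau)\|_{j,\sqrt\tau}\le C(\|u_0\|_0+\tau)$.*

*(b) If $r\le R$ and $\|u_0\|_{j+1,r}\le r$, then $\|u(\tau)\|_{j,r}\le C(\|u_0\|_{j+1,r}+r^2)$ for $\tau\le r^2$.*

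*(c) $\|u(\tau)\|_{C^{1,\alpha}}+\tau^{(j-1-\alpha)/2}\|\nabla^ju(\tau)\|_0\le C_R\big(\|u_0\|_{C^{1,\alpha}}+\tau^{(1-\alpha)/2}\big)$.*

*(d) $\|u(\tau)-\bar u(\tau)\|_0\le C_R\|u_0\|_0$, where $\bar u$ is the solution starting at $0$.*

*The constants may depend on $b,m,\alpha$. Only $C_R$ depends on $R$.*

### 5.2. Moving in a Prescribed Direction

Fix $\alpha<1/3$ and an integer $p\ge4$ with $\frac13-\frac1{p+1}>\alpha$. Put $m=12p^2$ and $a(R)=R^{2-1/p}$. To a small scale $R$ we attach
$$\lambda=R^{-1/p},\qquad r=R/\lambda,\qquad\sigma=\lambda r^{1/3}.$$
These satisfy $\sigma^3r=a(R)$ and $\sigma^2\le1/\lambda$, and $\sigma r^{-\alpha}\to0$ as $R\to0$.

Let $\Gamma$ be $(b,R)$-bounded, and let $W$ be a normal field with $\|W\|_{m,R}\le B$. We say that $u$ *realizes $W$ at scale $R$* if
$$\|u-a(R)S_{R^2}W\|_0\le R^{1/(2p)}a(R),\qquad\|u\|_{m,R}\le C_*(B+2)\,a(R).\tag{5.4}$$
Here $C_*$ is the larger of the constants in (5.3) and Lemma 5.1(a). In particular, $a(R)S_{R^2}W$ realizes $W$.

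Our aim is a field $W'$ at the finer scale $r$ such that realizing $W'$ leads to realizing $W$. We construct it in *dilated units*, dividing lengths by $r$ and times by $r^2$. In these units $A$ and $\nabla\rho$ are $O(r)$. The notation $O(\cdot)$ refers to a $C^j$ norm, where $j$ starts at $m$ and drops by at most five at each gradient step.

Call a field *slow* if it is bounded and its derivatives are $O(1/\lambda)$. Thus $W$ is slow. A *wave* is a field $f\cos\vartheta$ or $f\sin\vartheta$, where $f$ is a slow normal field, $\vartheta(x)=\langle\xi,x\rangle$ for $\xi$ in a fixed finite set, and the tangential part of $\xi$ satisfies $|\xi^\top|\ge1$ on $\operatorname{supp}f$.

For a wave $w$, put $\kappa=\rho|\xi^\top|^2$. Then $|(\partial_\tau-\mathcal D)(e^{-\tau\kappa}w)|\le Ce^{-c\tau}/\lambda$, so
$$\|S_\tau w-e^{-\tau\kappa}w\|_0\le C/\lambda\qquad\text{for all }\tau\ge0.\tag{5.5}$$
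If $z$ is a sum of waves and $G$ is smooth on $(0,\infty)$, let $z[G]$ be the result of multiplying each wave by its own $G(\kappa)$.

**Lemma 5.2.** *If $B$ is large enough, there is a finite sum of waves $z$ such that*
$$\mathcal N_2(z)=W+\text{waves}+O(1/\lambda),\qquad\mathcal N_1(z[G])=\text{waves}+O(1/\lambda)$$
*for every $G$, and such that $W'=z[e^\kappa(-\kappa)^{-p}]$ has $\|W'\|_{m,r}\le B$ in the original units.*

*Proof.* Cover the Grassmannian of $k$-planes by finitely many small open sets. On each, choose an orthonormal normal frame and a constant vector with nowhere vanishing tangential part. This gives finitely many triples $(\chi_\beta,n_\beta,\xi_\beta)$, each consisting of a cutoff, a unit normal and a constant vector, such that $\sum\chi_\beta^3\,n_\beta\otimes n_\beta$ is the identity on normal vectors. Rescale the $\xi_\beta$ in order, so that
$$|\xi_\beta^\top|\ge1+4\max_{\beta'<\beta}|\xi_{\beta'}|\quad\text{on }\operatorname{supp}\chi_\beta .$$
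Pull these back to $\Gamma$ by the Gauss map. For a constant $c_0$, set
$$z=\sum_\beta\chi_\beta\Big(c_0\cos\vartheta_\beta+\frac{2\langle W,n_\beta\rangle}{3c_0^2\rho^2|\xi_\beta^\top|^6}\cos2\vartheta_\beta\Big)n_\beta .$$

Expand the cubic terms. A derivative that falls on a slow factor contributes $O(1/\lambda)$. The other terms have phases that are sums of three of the $\pm\vartheta_\beta,\pm2\vartheta_\beta$. If the three indices are not all equal, then either the largest index dominates, or it cancels and leaves a single phase. In both cases the term is a wave.

The only terms that are not waves are therefore the averages over $\vartheta_\beta$ of the terms involving a single $\beta$. For $y=y_1\cos\vartheta+y_2\cos2\vartheta$, the relevant averages are
$$\overline{y'^2y''}=0,\qquad\overline{y''y'y'''}=-\tfrac12\overline{y''^3}=\tfrac32y_1^2y_2 .$$
Thus $\mathcal N_1$ contributes nothing, and $\mathcal N_2$ contributes $\sum\chi_\beta^3\langle W,n_\beta\rangle n_\beta=W$.

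Finally, $\|W'\|_{m,r}\le Cc_0+Cc_0^{-2}B$. Take $c_0^2=2C$ and $B\ge2Cc_0$. ∎

**Proposition 5.3.** *Let $R$ be small in terms of $b,B,p,\theta$, and suppose that $u_0$ realizes $W'$ at scale $r$. Then $p+1$ $\theta$-safe steps, followed by the gradient flow for time $R^2$, take the graph of $u_0$ to the graph of a field that realizes $W$ at scale $R$. The total time is at most $2R^2$, and all intermediate graphs have $C^{1,\alpha}$ norm at most $C\sigma r^{-\alpha}$.*

*Proof.* We use dilated units. If $u=O(\mu)$ with $\mu$ small, (5.1) gives
$$\mathcal M(u)=\mathcal Du+\mathcal N_1(u)+O(r+\mu^5),$$
and the remainder is pointwise at most $C(r+|\nabla u|^4|\nabla^2u|)$.

Let $t\ge1$, with $t\mu$ and $tr$ small. Up to $O(tr)$, the step (5.2) moves the base point by $-tY$ and gives it the height $u+t\mathcal M-t\nabla_Yu$. By Taylor's formula, the new submanifold is the graph of
$$u+t\mathcal Du+t\mathcal N_1(u)+t^2\mathcal N_2(u)+O(tr+t^3\mu^5).\tag{5.6}$$

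Put $\eta=r^{1/(2p)}=\lambda^{-(1+1/p)/2}$ and $\delta=1/(4p)$. Note that $\eta\ge\lambda^{-2/3}$.

**Step I: Amplification.** The field $u_0$ has size $\mu_0=a(r)/r=r\lambda^{1+1/p}$. By (5.4) and (5.5), the difference $u_0/\mu_0-z[(-\kappa)^{-p}]$ is at most $C\eta$ in $C^0$ and is bounded in $C^m$. By interpolation, it is at most $C\eta^{1-\delta}$ in $C^{2p+3}$.

Take $p$ steps of size $t=(\sigma/\mu_0)^{1/p}$, and note that $\lambda^{2/3}\le t\le\lambda$. Put $\mu_i=t^i\mu_0$. By (5.6) and induction, the iterates satisfy $u_i=O(\mu_i)$ and
$$u_{i+1}=(1+t\mathcal D)u_i+E_i,\qquad E_i=O(tr+t^2\mu_i^3).$$
Since $r/\mu_0\le1/\lambda$ and $\mu_i\le\sigma/t$ for $i<p$, we have both $E_i=O(\eta\mu_{i+1})$ and $E_i=O(\eta\sigma^3)$.

The first bound gives $u_{i+1}/\mu_{i+1}=\mathcal D(u_i/\mu_i)+O(\eta)$, and so
$$\|u_p/\sigma-z\|_{C^3}\le C\eta^{1-\delta}.\tag{5.7}$$
Put $L=\lambda^2$, the time $R^2$ in dilated units. For $L/2\le\tau\le L$ and $i\le p$, the operators $S_\tau(1+\mathcal D)(1+t\mathcal D)^i$ are uniformly bounded on $C^0$, by (5.3). The second bound on $E_i$ then gives
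$$\|S_\tau(1+\mathcal D)u_p\|_0\le C(\mu_0+\eta\sigma^3)\le C\eta\sigma^3.\tag{5.8}$$

**Step II: The cubic displacement.** Take one step of size $1$. By (5.6) and (5.7), the result $v=O(\sigma)$ satisfies
$$\big\|v-(1+\mathcal D)u_p-\sigma^3(\mathcal N_1+\mathcal N_2)(z)\big\|_0\le C\eta^{1-\delta}\sigma^3 .$$
Lemma 5.2, (5.5) and (5.8) now give
$$\|S_\tau v-\sigma^3S_\tau W\|_0\le C\eta^{1-\delta}\sigma^3,\qquad L/2\le\tau\le L.\tag{5.9}$$
Each of the $p+1$ steps moves points by $O(\sigma)$. Each starts from a graph with $C^2$ norm $O(\sigma)$, whose reach is therefore bounded below. So the steps are $\theta$-safe.

**Step III: Erasing the wrinkle.** Let $u(\tau)$ be the flow from $v$. Since $rL=\sigma^3/\lambda$, Lemma 5.1(a),(b) give
$$\|\nabla^ju(\tau)\|_0\le C\sigma(1+\tau)^{-j/2},\qquad j\le8p,\quad\tau\le L.$$
Hence $|\mathcal N_1(u)|\le C\sigma^3(1+\tau)^{-2}$, and Duhamel's formula gives
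$$\Big\|u(\tau)-S_\tau v-\int_0^\tau S_{\tau-s}\mathcal N_1(u(s))\,ds\Big\|_0\le C(rL+\sigma^5)\le C\eta\sigma^3.\tag{5.10}$$

We must show that the integral is much smaller than $\sigma^3$ when $\tau\ge L/2$. Let $z_s=z[(1-\kappa)e^{-s\kappa}]$. By (5.10), (5.7) and (5.5), $\|u(s)/\sigma-z_s\|_0\le C\eta^{1-\delta}$. Interpolation bounds the $C^2$ norm of this difference by $C\eta^{1-2\delta}$. Therefore
$$|\mathcal N_1(u(s))-\sigma^3\mathcal N_1(z_s)|\le C\eta^{1-2\delta}\sigma^3(1+s)^{-1}.$$
For small $c>0$, the coefficients of $e^{cs}z_s$ are slow uniformly in $s$. So Lemma 5.2 and (5.5) give
$$\|S_{\tau-s}\mathcal N_1(z_s)\|_0\le Ce^{-cs}\big(e^{-c(\tau-s)}+1/\lambda\big).$$
For $\tau\ge L/2$, the integral in (5.10) is thus at most $C\eta^{1-2\delta}\sigma^3\log\lambda$. With (5.9), we obtain
$$\|u(\tau)-\sigma^3S_\tau W\|_0\le C\eta^{1-3\delta}\sigma^3\le\lambda^{-1/2}\sigma^3,\qquad L/2\le\tau\le L.$$
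The last inequality holds for small $R$, because $(1+1/p)(1-3\delta)>1$.

At $\tau=L$ this is the first condition in (5.4). At $\tau=L/2$ it gives $\|u\|_0\le(B+1)a(R)$ in the original units, and the same bound holds throughout $[L/2,L]$. To obtain the second condition, apply Lemma 5.1(a) from time $L/2$. This bounds $\|u(R^2)\|_{m,R}$ by $2^{m/2}C(B+2)a(R)$, where $C$ is the constant of that lemma. As that constant may be enlarged freely, we take the factor $2^{m/2}$ to be included in $C_*$ from the start. The claims about time and $C^{1,\alpha}$ norms follow by undoing the dilation. ∎

We now return to the sets $\mathcal C_T$ of §4.

**Proposition 5.4.** *Let $\Gamma_s$, $0\le s\le1$, be a smooth path in $\mathcal V$ with $\Gamma_0\in U$. Then $\Gamma_1\in\mathcal C_T$ for every $T>0$.*

*Proof.* By Lemma 5.1(c), we can fix $\epsilon_1>0$ such that graphs over any $\Gamma_s$ with $C^{1,\alpha}$ norm at most $\epsilon_1$ flow inside $\mathcal V$ for a definite time. For small $R$, set
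$$a=a(R),\qquad\ell^2=Ta/4,\qquad s_i=\min(ia,1),\qquad T_i=(i+1)Ta/2 .$$
Note that $R/\ell\to0$ as $R\to0$. We claim that $\mathcal C_{T_i}$ contains a graph over $\Gamma_{s_i}$ with $\|u\|_0\le a$ and $\|u\|_{C^{1,\alpha}}\le\epsilon_1$. This is clear for $i=0$.

Given such a graph, let it flow for time $\ell^2$. By Lemma 5.1(a), the result has $\|u\|_{j,\ell}\le C_ja$ for every $j$. Perturb it slightly, using Lemma 4.3, to a submanifold $\Gamma$ that has a $C^{1,\alpha}$-neighborhood in $\mathcal R_{T_i+\ell^2}$. Then $\Gamma$ is $(b,R)$-bounded, and $\Gamma_{s_{i+1}}$ is the graph over $\Gamma$ of a field $aW_0$ with $\|W_0\|_{m,\ell}\le B$. The constants $b,B$ depend on $T$ and the path, but not on $i$ or $R$.

Set $R_0=R$ and $R_{j+1}=R_j^{1+1/p}$. Lemma 5.2 gives fields $W_{j+1}=W_j'$ on $\Gamma$ with $\|W_j\|_{m,R_j}\le B$. The field $a(R_j)S_{R_j^2}W_j$ realizes $W_j$ at scale $R_j$, and it tends to zero in $C^{1,\alpha}$ as $j\to\infty$. For some $j$, its graph therefore lies in $\mathcal R_{T_i+\ell^2}$.

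Starting there, apply Proposition 5.3 and Lemma 4.3(ii) $j$ times. However large $j$ is, this takes time at most $\sum2R_j^2=o(a)$, and the intermediate graphs are uniformly $o(1)$ in $C^{1,\alpha}$. So $\mathcal C_{T_{i+1}}$ contains the graph over $\Gamma$ of a field $u$ that realizes $W_0$ at scale $R$. Since $\|S_{R^2}W_0-W_0\|_0\le CR^2/\ell^2$, we have $\|u-aW_0\|_0=o(a)$. Over $\Gamma_{s_{i+1}}$, this submanifold is a graph of height $o(a)$ and $C^{1,\alpha}$ norm $o(1)$. The claim follows.

Letting $R\to0$, we find graphs over $\Gamma_1$ in $\mathcal C_{3T/4}$ whose heights tend to zero. Let them flow for a small fixed time $\tau$. By Lemma 5.1(a),(d), the results converge to $\Phi_\tau\Gamma_1$ in $C^\infty$. Thus $\Phi_\tau\Gamma_1\in\mathcal C_T$, and we let $\tau\to0$. ∎

### 5.3. Comparing One Step with the Flow

Now fix $1/3\le\alpha\le1/2$, a Riemannian metric on $M$, and $\Lambda\ge1$. Let $\mathcal K$ be the set of images of smooth embeddings with
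$$\|\phi\|_{C^{1,\alpha}}\le\Lambda,\qquad|\phi(x)-\phi(y)|\ge d_M(x,y)/\Lambda .$$
We write $d_H$ for Hausdorff distance.

Mollifying $\phi$ at a small fixed scale gives a reference submanifold to which Lemma 5.1 applies. So there is $T_0>0$ such that, for $\Sigma\in\mathcal K$ and $s\le T_0$, the submanifold $\Phi_s\Sigma$ exists, is uniformly $C^{1,\alpha}$, and satisfies
$$|\nabla^jA|\le Cs^{(\alpha-1-j)/2}\ \ (j\le20),\qquad d_H(\Phi_s\Sigma,\Sigma)\le Cs^{(1+\alpha)/2}.\tag{5.11}$$
We decrease $T_0$ when necessary.

Suppose that another uniformly $C^{1,\alpha}$ submanifold is within Hausdorff distance $Cs^{(1+\alpha)/2}$ of $\Gamma=\Phi_s\Sigma$. Compare both with a tangent plane on balls of radius $\sqrt s$. This shows that it is the graph over $\Gamma$ of some $w$ with $\|w\|_{1,\sqrt s}\le Cs^{(1+\alpha)/2}$. For such $w$,
$$|\mathcal M(w)-V_\Gamma-\mathcal Dw|\le Cs^{\alpha-1}\|w\|_{2,\sqrt s}.\tag{5.12}$$
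Indeed, by (5.1), the left side is at most a constant times
$$\big((1+|A|)|w|+|\nabla w|^2\big)|\nabla^2w|+\big(1+|A||\nabla w|+|\nabla A||w|\big)|\nabla w|+(1+|A|^2)|w|.$$
The three coefficients are $O(s^\alpha)$, $O(s^{\alpha-1/2})$ and $O(s^{\alpha-1})$.

**Lemma 5.5.** *Let $\Sigma'=F_t\Sigma$ be a safe step with $\Sigma,\Sigma'\in\mathcal K$ and $t\le T_0$. Then $\Sigma'$ is the graph over $\Phi_t\Sigma$ of a field $v$, and there is a normal field $f$ with*
$$\|v-\mathcal Df\|_0\le Ct^{(1+3\alpha)/2},\qquad\|f\|_{3,\sqrt t}\le Ct^{(3+\alpha)/2}.$$

*Proof.* Put $r=\sqrt t$ and $D=t\max|V|$. Safety gives $D<\mathrm{reach}(\Sigma)$, while $|V|\le C/\mathrm{reach}(\Sigma)$. Hence $D\le Cr$.

We improve this bound. Suppose $D>0$, let $|V|$ be largest at $x_0$, and let $n=V(x_0)/|V(x_0)|$. Then $n$ is normal to $\Sigma$ at $x_0$ and to $\Sigma'$ at $x_0+tV(x_0)$. Since both are $C^{1,\alpha}$,
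$$\langle tV(x),n\rangle\ge D-Cr^{1+\alpha}\qquad\text{for }|x-x_0|\le r .$$
On the other hand, $\langle V,n\rangle=\operatorname{div}_\Sigma(\rho\,n^\top)+O(1)$, and $|n^\top|\le Cr^\alpha$ on this ball. Averaging against a bump function of radius $r$ gives $D\le Cr^{1+\alpha}$.

It follows that, after dilation by $1/r$, the submanifolds $\Sigma$ and $\Sigma'$ are locally graphs over a common plane with $C^{1,\alpha}$ norms $O(r^\alpha)$. Two applications of Schauder theory to (4.1) bound the $C^{3,\alpha}$ norm of $\Sigma$ by $O(r^\alpha)$ as well.

Write $\Phi_s\Sigma$, $0\le s\le t$, as the graph of $u(s)$ over $\Gamma=\Phi_t\Sigma$, and put $u=u(0)$. We have just shown that $\|u\|_{3,r}\le Cr^{1+\alpha}$. By (5.11), $\|u(s)\|_{j,r}\le Cr^js^{(1+\alpha-j)/2}$ for $j=2,3$.

In (5.2) we have $|tY|\le Cr^{1+2\alpha}$, and all slopes are $O(r^\alpha)$. With (5.12), this gives, in the sup norm,
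$$v=u+t(V_\Gamma+\mathcal Du)+O(r^{1+3\alpha}),$$
$$0=u(t)=u+\int_0^t\big(V_\Gamma+\mathcal Du(s)\big)\,ds+O(r^{1+3\alpha}).$$
Subtract, and take $f=\int_0^t(u-u(s))\,ds$. ∎

The term $\mathcal Df$ is the larger part of the error, but the flow disperses it.

**Proposition 5.6.** *In the setting of Lemma 5.5, for $t\le s\le T_0$,*
$$d_H(\Phi_{s-t}\Sigma',\Phi_s\Sigma)\le C\big(t^{(1+3\alpha)/2}+t^{(3+\alpha)/2}/s\big).$$

*Proof.* By (5.11) and the bound on $D$, the submanifold $\Phi_{s-t}\Sigma'$ is the graph of a field $w(s)$ over $\Gamma_s=\Phi_s\Sigma$, with $w(t)=v$. Parametrize $\Gamma_s$ by normal motion, and let $\nabla_s$ be the normal time derivative.

The velocity of the graph is $V_{\Gamma_s}+\nabla_sw-\langle w,\nabla_iV_{\Gamma_s}\rangle e_i$, and its image under $\Pi_w$ equals $\mathcal M(w)$. So (5.12) gives
$$|(\nabla_s-\mathcal D)w|\le Cs^{\alpha-1}\|w\|_{2,\sqrt s}.\tag{5.13}$$
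For $s\le2t$, (5.11) gives $\|w\|_{2,\sqrt s}\le Ct(s-t)^{(\alpha-1)/2}$. The integral of the right side of (5.13) over this range is thus at most $Ct^{(1+3\alpha)/2}$.

For $s\ge3t/2$, the equation for $w$ can be written as a homogeneous linear parabolic system with scalar principal part. By (5.11), its coefficients are smooth at the scale $\sqrt s$. Interior estimates give
$$\|w(s)\|_{2,\sqrt s}\le C\sup_{3s/4\le s'\le s}\|w(s')\|_0,\qquad s\ge2t.$$

Extend $f$ to $s\ge t$ by solving $\nabla_sf=\mathcal Df$. The maximum principle and Schauder estimates give $\|f(s)\|_{2,\sqrt s}\le Ct^{(3+\alpha)/2}$. The metric evolves by $-2\langle V,A\rangle=O(s^{\alpha-1})$. The normal connection evolves by terms bilinear in $A$ and $\nabla V$, which are $O(s^{\alpha-3/2})$. Each further derivative costs $s^{-1/2}$. Therefore
$$|(\nabla_s-\mathcal D)\mathcal Df|=|[\nabla_s,\mathcal D]f|\le Cs^{\alpha-2}t^{(3+\alpha)/2}.$$
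The integral of this over $s\ge t$ is again at most $Ct^{(1+3\alpha)/2}$.

Let $E(s)=\sup_{[t,s]}\|w-\mathcal Df\|_0$, so that $\|w(s)\|_0\le E(s)+Ct^{(3+\alpha)/2}/s$. The maximum principle, Lemma 5.5 and the estimates above give
$$E(s)\le Ct^{(1+3\alpha)/2}+C\int_t^s(s')^{\alpha-1}E(s')\,ds'.$$
Since $s^{\alpha-1}$ is integrable at $0$, Gronwall's inequality finishes the proof. ∎

### 5.4. The Main Theorems

**Theorem 5.7 (Flexibility).** *There is a residual set $\mathcal G\subset\mathcal E$ with the following property. Let $\phi\in\mathcal G$, and let $\psi_s$, $0\le s\le1$, be any smooth isotopy with $\psi_0=\phi$. Let $0<\alpha<1/3$, $m\in\mathbb N$ and $0<\epsilon<1$. Then there is an $\epsilon$-safe run $\phi=\phi_0,\dots,\phi_n$ of duration less than $\epsilon$ such that*
$$\|\phi_j\circ g_j-\psi_{s_j}\|_{C^{1,\alpha}}<\epsilon\quad(0\le j\le n),\qquad\|\phi_n\circ g-\psi_1\|_{C^m}<\epsilon .$$
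*Here $g_j,g\in\mathrm{Diff}(M)$, and $0=s_0\le\dots\le s_n=1$ with $s_{j+1}-s_j<\epsilon$.*

*Proof.* It suffices to treat rational $\alpha$ and $\epsilon$. Consider the $C^{1,\alpha}$-balls of smooth maps that are contained in $\mathcal E$, have rational radius, and have center in a fixed countable dense set. They are convex, so their images in $\mathcal B$ are connected by smooth paths.

Take a finite sequence $\mathcal V_1,\dots,\mathcal V_q$ of such images, each meeting the next. Take a member $U'$ of a countable base of $\mathcal B$ that meets $\mathcal V_q$. Let $\mathcal A\subset\mathcal V_1$ be the set of starting points of $\epsilon$-safe runs of duration less than $\epsilon$ that consist of successive nonempty runs in $\mathcal V_1,\dots,\mathcal V_q$ and end in $U'$.

The set $\mathcal A$ is open. To see that it is dense in $\mathcal V_1$, let $U\subset\mathcal V_1$ be open and nonempty. By Proposition 5.4 and Lemma 4.3(i), runs in $\mathcal V_1$ from $U$ of duration less than $\epsilon/q$ reach every point of some nonempty open subset of $\mathcal V_1\cap\mathcal V_2$. Repeat from that subset, and continue until $U'$ is reached. Thus $U$ meets $\mathcal A$.

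The projection $\mathcal E\to\mathcal B$ is continuous and open. So the preimages of the countably many sets $\mathcal V_1\setminus\mathcal A$ are nowhere dense. Let $\mathcal G$ be the complement of their union.

Given $\phi\in\mathcal G$ and an isotopy, divide $[0,1]$ into intervals shorter than $\epsilon$, each mapped into one of our balls of diameter less than $\epsilon$. Take for $U'$ a small neighborhood of $\psi_1(M)$. Then $\phi(M)$ lies in the corresponding set $\mathcal A$. For the iterates produced by the $i$th of the successive runs, let $s_j$ be the right endpoint of the $i$th interval. ∎

Since $\mathcal E$ is open in a Fréchet space, $\mathcal G$ is dense.

**Corollary 5.8.** *For $\phi$ in a residual subset of $\mathcal E$ and every $0<\epsilon<1$, there is an infinite sequence of $\epsilon$-safe steps from $\phi$, with $\sum t_j<\epsilon$, such that the $\phi_j(M)$ are $C^\infty$-dense in the isotopy class of $\phi(M)$.*

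*Proof.* Fix a finite sequence of rational step sizes. On the open set where these steps are safe and regular, the endpoint map is continuous, and it is open by Lemma 4.1. So it pulls back meager sets to meager sets. For a residual set of $\phi$, every regular run from $\phi$ with rational step sizes therefore ends in $\mathcal G$.

The runs of Theorem 5.7 can be perturbed to have this form. We may thus apply the theorem repeatedly, with durations less than $2^{-i}\epsilon$, and visit each member of a countable base of the isotopy class. ∎

**Theorem 5.9 (Rigidity).** *Let $1/3\le\alpha\le1/2$, and let $\mathcal K$ and $T_0$ be as in §5.3. There is $C$ such that every run $\Sigma_0,\dots,\Sigma_n$ in $\mathcal K$, with step sizes at most $h$ and duration $\tau\le T_0$, satisfies*
$$d_H(\Sigma_n,\Phi_\tau\Sigma_0)\le C\,h^{(3\alpha-1)/2}\,\tau^{1-\alpha}.$$

*Proof.* We use the classical telescoping argument for one-step methods [11]. Put $s_j=t_j+\dots+t_{n-1}$ and $s_n=0$. The sequence $\Phi_{s_j}\Sigma_j$ begins at $\Phi_\tau\Sigma_0$ and ends at $\Sigma_n$. By Proposition 5.6, and since $t_j\le\min(h,s_j)$,
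$$d_H(\Sigma_n,\Phi_\tau\Sigma_0)\le C\sum_j\Big(t_j^{(1+3\alpha)/2}+\frac{t_j^{(3+\alpha)/2}}{s_j}\Big)\le Ch^{(3\alpha-1)/2}\sum_jt_j(1+s_j^{-\alpha}).$$
The last sum is at most $\int_0^\tau(1+s^{-\alpha})\,ds\le C\tau^{1-\alpha}$. ∎

**Remark 5.10.** For $\alpha\ge1/3$, no embedding has the property in Theorem 5.7. For small $\epsilon$, the runs there would lie in a fixed set $\mathcal K$ with exponent $1/3$. By Theorem 5.9 and (5.11), they would end within $C\epsilon^{2/3}$ of $\phi(M)$. This is impossible when $\psi_1(M)\ne\phi(M)$.

## 6. Discussion

A bound on the step length in terms of the reach keeps discretized gradient flow in $\mathcal E$, but it gives no further control. By Theorem 5.7, a continuous function on $\mathcal B$ that never increases under small safe steps must be constant on each isotopy class. In particular, such steps can make $P$ arbitrarily large. Theorem 5.9 supplies a sufficient additional condition: a uniform Hölder bound on the tangent planes, with exponent above $1/3$.

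Genericity cannot be dropped from Theorem 5.7. For $\rho=1$, a round sphere stays round and shrinks under every safe step. The theorem also depends on the presence of arbitrarily fine scales, so it does not apply to a computation on a fixed mesh.

Several questions remain open. Our step sizes vary over many scales and are not given explicitly. We do not know what happens for constant step sizes, for steps that always use a fixed fraction of the reach, or for a line search that forces $P$ to decrease. Finally, at $\alpha=1/3$, Theorem 5.9 rules out motion in vanishing time but does not give convergence. It would be interesting to know whether runs bounded in $C^{1,1/3}$ can converge to the gradient flow with a nonzero forcing term.

## Appendix A. The Parabolic Estimates

Smoothing estimates for mean curvature flow with small Lipschitz data are due to Wang [22] and to Koch and Lamm [15]. We derive the form we need from the scalar linear theory in [17].

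*Proof of Lemma 5.1.* Write (5.1) as $\partial_\tau u=a^{ij}\nabla_{ij}u+E$, where the scalars $a^{ij}$ and the field $E$ are functions of $(x,u,\nabla u)$. Fix a small $\epsilon'>0$. As long as $|u|\le R$ and $|\nabla u|\le\epsilon'$, we have
$$|E|\le Cb,\qquad|\nabla a|\le C(b+|\nabla^2u|),\qquad|\nabla E|\le Cb(R^{-1}+|\nabla^2u|),$$
with $C$ independent of $b$. It follows that
$$(\partial_\tau-a^{ij}\nabla_{ij})|\nabla u|^2\le-c|\nabla^2u|^2+C\epsilon'\big(|\nabla^2u|^2+b/R\big)\le Cb/R .$$
The maximum principle gives $\|u\|_0\le\|u_0\|_0+Cb\tau$ and $\|\nabla u\|_0^2\le\epsilon_0^2+Cb\tau/R$. For small $\epsilon_0$, the assumed bounds therefore persist for $\tau\le R^2$.

Trivialize the normal bundle over a ball of radius $R$, with coordinates $y$. Each component of $u$ solves a scalar equation whose right side is bounded and whose leading coefficients are within $C\epsilon'$ of constants. Comparison with multiples of $(|y|^2+C\tau)^{1/2}$ and $\tau$ bounds its oscillation on a parabolic cylinder of radius $\sqrt\tau$ by $C\sqrt\tau$.

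The interior $W^{2,q}$ estimate for nearly constant coefficients now bounds the scaled Hölder norm of $\nabla u$. Schauder estimates then bound the scaled derivatives of $a^{ij}$ and $E$. In particular, the solution continues to time $R^2$. With these bounds on the coefficients, the linear interior estimate gives (a). The same estimates up to the initial time, on cylinders of radius $r$, give (b).

For (c), subtract from each component its first order Taylor polynomial at $y=0$, $\tau=0$. Compare the result with multiples of $(|y|^2+C\tau)^{(1+\alpha)/2}$ and $\tau$, and apply the linear interior estimate. This bounds $\nabla^ju(\tau)$ for $j\ge2$, and also $\nabla u(\tau)-\nabla u_0$. The Hölder bound follows from the bound on $\nabla^2u$ at distances below $\sqrt\tau$, and from the bound on $\nabla u(\tau)-\nabla u_0$ at larger distances.

For (d), part (a) shows that $\nabla^2\bar u$ is bounded. So $d=u-\bar u$ satisfies $|\partial_\tau d-a^{ij}\nabla_{ij}d|\le C_R(|d|+|\nabla d|)$, and we apply the maximum principle to $|d|^2$. ∎
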